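# A continuous exact ℓ0 penalty without spurious local minimizers for underdetermined least squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CEL0 penalty preserves the global minimizers of the $\ell_2-\ell_0$ problem and removes some of its other local minimizers. We show that all of them can be removed as soon as the system is underdetermined. For every matrix $A$ with a nontrivial kernel, we build a continuous penalty which is independent of the data and *computable in polynomial time*. For all data, the relaxed functional has the optimal value of the $\ell_2-\ell_0$ problem and *all its local minimizers are global*. No variable is added, and nothing is assumed on the coherence of $A$ or on the noise. The result also holds for the analysis term $\|Dx\|_0$. The condition on the kernel is sharp: for injective matrices, no such family of penalties exists unless NP = RP. Finally, when the kernel has dimension at least two, a variant of the penalty makes exact forward-backward iterations converge to a global minimizer from every starting point, for almost all data. These results concern the landscape and do not give a polynomial algorithm.

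**Key words** $\ell_0$ regularization, analysis sparsity, underdetermined linear systems, exact continuous penalty, spurious local minimizers, proximal average

## 1 Introduction

Given $A\in\mathbb R^{M\times N}$, data $d\in\mathbb R^M$, an operator $D\in\mathbb R^{P\times N}$ and $\lambda>0$, sparse estimation leads to the minimization of

$$G_{\ell_0}(x)=\tfrac12\|Ax-d\|^2+\lambda\|Dx\|_0. \tag{1.1}$$

Already for $D=I$, this problem is NP-hard [12] and every least squares solution on a fixed support is a local minimizer [13]. One would like to replace (1.1) by

$$G_\Phi(x)=\tfrac12\|Ax-d\|^2+\Phi(x), \tag{1.2}$$

where $\Phi$ is continuous, does not depend on $d$ and can be evaluated efficiently. The global minimizers should be preserved, and as few *spurious* (non-global) local minimizers as possible should remain. Four lines of work bear on this goal.

**Exact continuous penalties** For $D=I$, Soubies, Blanc-Féraud and Aubert [17] introduced the CEL0 penalty. It keeps the global minimizers of (1.1), and each of its minimizers yields a minimizer of (1.1) by thresholding. In their experiments, between about 30% and 50% of the strict local minimizers of (1.1) survive as critical points. They also asked whether such a penalty exists for a general $D$. CEL0 is the lowest of the exact separable penalties described in [18]. The approach was extended through quadratic envelopes [5] and Bregman distances [8].

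**Landscapes under restricted isometry** Carlsson, Gerosa and Olsson [6] assume a lower restricted isometry bound, small noise and large nonzero coefficients. They prove that the other stationary points of the relaxation are less sparse than the global minimizer. Chirinos-Rodríguez, Févotte and Soubies [7] sharpen and extend this result. Dense spurious minimizers are not excluded. For the cardinality-constrained problem, [6] excludes all spurious minimizers, again under assumptions on $A$ and $d$.

**Non-separable and analysis penalties** Penalties coupling the variables through $A$ can have fewer local minimizers [21], or keep the objective convex [15], but these penalties are not exact for (1.1) in general. For a general $D$ and Lipschitz losses, Bian, Tao and Wu [4] obtain exact reformulations after variable splitting.

**Benign landscapes for hard problems** Local minimality is hard to test [11], so a hard problem may have a formulation without spurious minimizers; see also [9]. Adding variables to a loss can remove its spurious minimizers [10], but the mechanism uses the data and sends these minimizers to infinity [16]. Talwar [19] makes a hard continuous function easy to evaluate by letting the position of a point encode a candidate solution. We use this last idea.

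**Contributions and outline** We determine when the elimination begun in [17] can be completed. Theorem 4.1 gives, whenever $\ker A\neq\{0\}$, an exact penalty which is computable in polynomial time and has no spurious local minimizer for any $d$. To our knowledge, no such penalty was known, even for $D=I$. Theorem 4.4 shows that the hypothesis on $A$ cannot be dropped unless NP = RP.

The idea is to join any two candidate solutions by a path along which an upper bound on $G_\Phi$ varies affinely. There are exponentially many paths. However, the data term does not see $\ker A$, so each path can be moved along the kernel until its position reveals which supports it joins. Only polynomially many paths then matter at a given point.

In §2 we define a first exact penalty for any $D$, which answers the question of [17]. The paths are built in §3, and the main theorems are proved in §4. Section 5 deals with the forward-backward algorithm. Two technical proofs are given in the appendices.

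## 2 A first exact penalty for $\|Dx\|_0$

We assume throughout that $A\ne0$ and $\ker A\cap\ker D=\{0\}$. The second condition always holds for $D=I$. We use the following notations:

- $Y$ is the range of $A$, and $\kappa=\dim\ker A$. Projecting $d$ onto $Y$ changes (1.1) and (1.2) by the same constant, so we take $d\in Y$.
- $m=\min G_{\ell_0}$.
- The *support* of $x$ is $\{j:(Dx)_j\neq0\}$.
- For $S\subseteq\{1,\dots,P\}$, $V_S=\{x:(Dx)_j=0\ \forall j\notin S\}$ and $U_S=AV_S$.
- $D_J$ consists of the rows of $D$ indexed by $J$.

A penalty is *computable in polynomial time* if a single algorithm, given rational $A,D,\lambda,x$ and $\eta>0$, returns $\Phi(x)$ within $\eta$ in time polynomial in the input length and $\log(1/\eta)$.

We call $S$ *admissible* if $V_S\cap\ker A=\{0\}$. This means that the rows of $D$ outside $S$ span the dual of $\ker A$, so the admissible sets are the independent sets of a matroid. A maximal admissible set $I$ has $P-\kappa$ elements, and $A:V_I\to Y$ is bijective. We extend each admissible $S$ greedily to a maximal set $I(S)$, and denote by $E_S:Y\to V_{I(S)}$ the inverse of $A$. Thus

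$$AE_Sy=y\quad(y\in Y),\qquad E_SAu=u\quad(u\in V_S).$$

The support $S$ of a global minimizer of $G_{\ell_0}$ is admissible, since otherwise a move in $V_S\cap\ker A$ would cancel an entry of $Dx$. In particular, there are finitely many global minimizers.

Fix an integer $\chi\ge2$ which bounds $P$, $\lambda$, $\|A\|$, $\|D\|$, the norms of the pseudo-inverses of all matrices made of rows of $A$ and $D$, and the norms of the matrices $W$ and $R_J$ of §4.1. Then $\|E_S\|\le\chi$. For rational input, Cramer's rule shows that $\chi=2^q$ works, with $q$ a fixed polynomial in the input length.

We say that $x$ is *stable* for $G$ if

$$G(x')\ge G(x)-\tfrac12\chi^2\|x'-x\|^2\quad\text{for all }x'\text{ near }x.$$

Local minimizers are stable. If $G\le G'$ with equality at $x$, then stability and local minimality at $x$ pass from $G$ to $G'$. We use this fact repeatedly.

Set $b=9\chi^4$ and

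$$\theta_j(t)=b^j\Big(|t|+\frac{|t|}{1+|t|}\Big),\qquad 
\Phi_1(x)=\min_{S\text{ admissible}}\Big\{\lambda|S|+\sum_{j\notin S}\theta_j((Dx)_j)\Big\}. \tag{2.1}$$

The minimum is a maximum-weight independent set problem with weights $\theta_j((Dx)_j)-\lambda$, so the greedy algorithm solves it. If $A$ is injective, then $\Phi_1(x)=\sum_j\min\{\lambda,\theta_j((Dx)_j)\}$. We write $G_1=G_{\Phi_1}$.

**Lemma 2.1. Stable points of $G_1$:** *If $x$ is stable for $G_1$ and $S$ attains the minimum in (2.1), then $S$ is the support of $x$.*

*Proof.* Suppose that $O=\{j\notin S:(Dx)_j\ne0\}$ is nonempty. For $h\in V_{S\cup O}$, let

$$g(t)=\tfrac12\|A(x+th)-d\|^2+\lambda|S|+\sum_{i\in O}\theta_i((Dx+tDh)_i).$$

This function is smooth near $0$ and bounds $G_1(x+th)$ from above, with equality at $0$. Stability gives $g'(0)=0$ and $g''(0)\ge-\chi^2\|h\|^2$.

Assume first that $S\cup O$ is not admissible. Since $S$ is admissible, some form $h\mapsto(Dh)_j$ with $j\in O$ is nonzero on $V_{S\cup O}\cap\ker A$. Take the largest such $j$, and take $h$ in this space with $(Dh)_j=1$ and $\|h\|\le\chi$. As $b^i\le|\theta_i'|\le2b^i$ away from $0$,

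$$|g'(0)|\ge b^j-2\chi^2\sum_{i<j}b^i>0,$$

a contradiction.

Assume now that $S\cup O$ is admissible, and take $j\in O$. Comparing $S$ with $S\cup\{j\}$ gives $\theta_j((Dx)_j)\le\lambda$. Hence $|(Dx)_j|\le1$ and $\theta_j''((Dx)_j)\le-b/4$. Since $x\in V_{S\cup O}$, there is $h\in V_{S\cup O}$ with $(Dh)_j=1$ and $\|h\|\le\chi$. All the $\theta_i''$ are negative, so $g''(0)\le\chi^4-b/4<-\chi^4$, again a contradiction.

Thus $x\in V_S$. Finally, an index $j\in S$ with $(Dx)_j=0$ could be removed from $S$, saving $\lambda$. □

**Proposition 2.2. Exactness of $\Phi_1$:** *$G_1$ is coercive. It has the same minimum and the same global minimizers as $G_{\ell_0}$, and its local minimizers are local minimizers of $G_{\ell_0}$.*

*Proof.* For admissible $S$, the map $x\mapsto\|Ax\|+\|D_{S^c}x\|$ is a norm, which gives coercivity.

Let $x$ be a local minimizer of $G_1$, with support $S$. By Lemma 2.1, $G_1(x)=G_{\ell_0}(x)$. Since $\Phi_1\le\lambda|S|$ on $V_S$, the point $x$ minimizes the data term on $V_S$. A small move out of $V_S$ raises $\lambda\|Dx\|_0$ by at least $\lambda$, so $x$ is a local minimizer of $G_{\ell_0}$.

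Applied to a global minimizer of $G_1$, this gives $\min G_1\ge m$. Conversely, $G_1\le G_{\ell_0}$ at points with admissible support, and in particular at the global minimizers of $G_{\ell_0}$. □

## 3 A family of functions joining supports

Let $L=3b^P\chi^3$. For admissible $S$, let $u$ be the image under $E_S$ of the projection of $Ax$ onto $U_S$. Then $u\in V_S$, so the sum in (2.1) is at most $2b^P\chi^2\|x-u\|$. Hence

$$\Phi_1(x)\le\lambda|S|+\tfrac23L\big(\operatorname{dist}(Ax,U_S)+\|x-E_SAx\|\big). \tag{3.1}$$

On $Y$, define

$$h_S(y)=\lambda|S|+L\operatorname{dist}(y,U_S),\qquad H_S(\nu)=\min_{y\in Y}\big\{h_S(y)+\tfrac12\|y-\nu\|^2\big\},$$

and let $p_S(\nu)$ be the minimizer. Explicitly,

$$H_S(\nu)=\lambda|S|+\operatorname{hub}(\operatorname{dist}(\nu,U_S)),$$

where $\operatorname{hub}(r)$ equals $r^2/2$ for $r\le L$ and $Lr-L^2/2$ for $r\ge L$. Thus $H_S$ is $C^1$ and $L$-Lipschitz, with gradient $\nu-p_S(\nu)$.

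We call $S$ and $T$ *equivalent* if $U_S=U_T$ and $|S|=|T|$. Let $\mathcal N$ be the set of $d\in Y$ such that $H_S(d)=H_T(d)$ for two inequivalent admissible sets.

**Lemma 3.1. Optimal supports:** *We have $\min_SH_S(d)=m$. If $H_S(d)=m$, then $E_Sp_S(d)$ is a global minimizer of $G_{\ell_0}$ with support $S$. The set $\mathcal N$ is closed and has measure zero in $Y$.*

*Proof.* Let $x=E_Sp_S(d)$. By Proposition 2.2 and (3.1),

$$m\le G_1(x)\le H_S(d)-\tfrac13L\operatorname{dist}(p_S(d),U_S).$$

The support of a global minimizer satisfies $H_S(d)\le m$, which proves the first claim. If $H_S(d)=m$, then $p_S(d)\in U_S$. Thus $x\in V_S$ and $\frac12\|Ax-d\|^2+\lambda|S|=m$, which proves the second.

Let $S,T$ be inequivalent. If $U_S=U_T$, then $H_S-H_T$ is a nonzero constant. Otherwise, almost every point has different distances to $U_S$ and $U_T$, and $H_S-H_T$ is strictly monotone on the ray through such a point. Its zero set is therefore negligible, and it is closed by continuity. □

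A *frame* $F$ has three slots. Slot $i$ carries an admissible set $S_i$, called its *label*, and a weight $\mu_i\ge0$, with $\sum_i\mu_i=1$. The slot is *occupied* if $\mu_i>0$. We set

$$H_F=\sum_i\mu_iH_{S_i},\qquad p_F=\sum_i\mu_ip_{S_i},\qquad 
\psi_F(y)=\max_{\nu\in Y}\big\{H_F(\nu)-\tfrac12\|\nu-y\|^2\big\}. \tag{3.2}$$

The function $\psi_F$ is the proximal average of the $h_{S_i}$ [3]. It does not depend on $d$. We recall the properties we need, with their short proofs.

**Lemma 3.2. Properties of $\psi_F$:**

*(a) The function $y\mapsto\frac12\|y-d\|^2+\psi_F(y)$ is convex. Its minimum is $H_F(d)$, attained only at $p_F(d)$.*

*(b) $\psi_F$ is nonnegative and $L$-Lipschitz. If only one slot is occupied, with label $S$, then $\psi_F=h_S$.*

*(c) Moving a weight $\varepsilon$ from one slot to another changes $\psi_F(y)$ by at most $\varepsilon L(1+L+\|y\|)$.*

*Proof.* Each $H_S-\frac12\|\cdot\|^2$ is an infimum of affine functions. Hence the function maximized in (3.2) is concave in $\nu$, with gradient $y-p_F(\nu)$.

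(a) The function is a supremum of affine functions of $y$. Taking $\nu=d$ bounds it below by $H_F(d)$. Equality holds exactly when $d$ is a maximizer in (3.2), that is, when $y=p_F(d)$.

(b) The first two claims follow from $\psi_F(y)=\max_q\{H_F(y+q)-\frac12\|q\|^2\}$. For one slot, the definition of $H_S$ gives $\psi_F\le h_S$. Equality is reached at $\nu=y+g$ with $g\in\partial h_S(y)$.

(c) For any weights, a maximizer in (3.2) satisfies $\|\nu-y\|\le L$. At such points, $0\le H_S(\nu)\le\lambda P+L\|\nu\|\le L(1+L+\|y\|)$. □

## 4 Penalties without spurious local minimizers

**Theorem 4.1. Elimination of all spurious local minimizers:** *Assume $\ker A\ne\{0\}$. There is a continuous penalty $\Phi\ge0$, depending only on $(A,D,\lambda)$ and computable in polynomial time, with the following properties for every $d$.*

*(i) $\min G_\Phi=\min G_{\ell_0}$, and every global minimizer of $G_{\ell_0}$ minimizes $G_\Phi$.*

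*(ii) Every local minimizer of $G_\Phi$ is global.*

*(iii) To each $x$ is associated a list of supports, computable in polynomial time for rational input. If $x$ is a local minimizer of $G_\Phi$, this list contains the support of a global minimizer of $G_{\ell_0}$.*

*(iv) Suppose that $d\notin\mathcal N$, or that $G_{\ell_0}$ has a unique global minimizer. Then every local minimizer $x$ of $G_\Phi$ satisfies $Ax=A\hat x$ for some global minimizer $\hat x$ of $G_{\ell_0}$.*

*If $\kappa\ge6$, then moreover $\Phi$ is Lipschitz, $G_\Phi$ is coercive, and $x=\hat x$ in (iv).*

The proof uses two constructions, depending on $\kappa$.

### 4.1 The case $\dim\ker A\ge6$

Let $W\in\mathbb R^{N\times6}$ have independent columns in $\ker A$, obtained by Gaussian elimination. For each six-element set $J$ such that $D_JW$ is invertible, let $R_J=(D_JW)^{-1}D_J$. Then $R_JW=I$.

We encode a support by $c(S)=\sum_{j\in S}2^{-j}\in[0,1)$. For a frame $F$, let $\tau_i=\min(\mu_i,1-\mu_i)$ and

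$$z(F)=\big(\tau_1,\ \tau_1c(S_1),\ \tau_2,\ \tau_2c(S_2),\ \tau_3,\ \tau_3c(S_3)\big)\in\mathbb R^6.$$

Let $\Lambda=2^{2P+5}L$ and $\omega(y)=1+\|y\|_1$, and let $k(F)$ be the number of occupied slots. Define

$$X_F(y)=\sum_i\mu_iE_{S_i}y+\Lambda\,\omega(y)\,Wz(F), \tag{4.1}$$

$$\Phi_F(x)=\psi_F(Ax)+(\mu_1\mu_2\mu_3)^2+L\Lambda^{k(F)-1}\|x-X_F(Ax)\|. \tag{4.2}$$

Note that $AX_F(y)=y$, and that labels of empty slots play no role. A frame is *reduced* if its occupied slots carry pairwise inequivalent labels. The penalty is

$$\Phi(x)=\min\Big\{\Phi_1(x),\ \min_{F\text{ reduced}}\Phi_F(x)\Big\}. \tag{4.3}$$

The inner minimum is attained. Indeed, for fixed labels, the allowed weights form a compact set on which $\Phi_F(x)$ is lower semicontinuous.

The $\Phi_F$ have a common Lipschitz constant, so $\Phi$ is Lipschitz. Since $\|X_F(y)\|=O(1+\|y\|)$ uniformly in $F$, the functional $G_\Phi$ is coercive. Proposition 2.2 and Lemmas 3.1 and 3.2(a) give $m\le G_\Phi\le G_1$, and (i) follows.

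For given data, write

$$x_F=X_F(p_F(d)),\qquad \mathcal J(F)=H_F(d)+(\mu_1\mu_2\mu_3)^2.$$

For fixed labels, $x_F$ is a Lipschitz function of the weights.

**Lemma 4.2. Stable points of $G_\Phi$:** *Every reduced frame satisfies $G_\Phi(x_F)\le\mathcal J(F)$. If $x$ is stable for $G_\Phi$, then $\Phi(x)=\Phi_F(x)$ for some reduced frame. For any such frame, $x=x_F$ and $G_\Phi(x)=\mathcal J(F)$.*

*Proof.* The first claim follows from Lemma 3.2(a).

Let $x$ be stable. If $\Phi(x)=\Phi_1(x)$, then $x$ is stable for $G_1$. By Lemma 2.1, its support $S$ is admissible and $\Phi(x)=\lambda|S|$. This equals $\Phi_F(x)$ for the frame with single label $S$. So in all cases some $\Phi_F$ is active at $x$, and $x$ is stable for $G_{\Phi_F}$.

Let $y=Ax$. If $x\neq X_F(y)$, moving $x$ towards $X_F(y)$ leaves $y$ unchanged and decreases $G_{\Phi_F}$ at a linear rate. Thus $x=X_F(y)$. Since $X_F$ is Lipschitz, stability shows that the convex function $y'\mapsto G_{\Phi_F}(X_F(y'))$ has nonnegative directional derivatives at $y$. Lemma 3.2(a) concludes. □

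*Proof of (ii) and (iv).* Let $x=x_F$ be a local minimizer. By Lemma 4.2, no sufficiently small change of the weights which keeps the frame reduced can decrease $\mathcal J$. This holds whatever labels we put in the empty slots.

Suppose that all three slots are occupied. Take $v\in\mathbb R^3\setminus\{0\}$ with $\sum_iv_i=\sum_iv_i/\mu_i=0$. Along $\mu+tv$, the term $H_F(d)$ is affine. The second derivative of $\mathcal J$ at $t=0$ is therefore

$$-2(\mu_1\mu_2\mu_3)^2\sum_iv_i^2/\mu_i^2<0,$$

a contradiction.

So at least one slot is empty, and $\mathcal J$ is affine in the occupied weights. By local minimality, $H_{S_i}(d)=\mathcal J(F)$ for every occupied slot.

Suppose that $\mathcal J(F)>m$. Choose $T$ with $H_T(d)=m$, which is inequivalent to the occupied labels. Put $T$ in an empty slot with weight $t$, and multiply the other weights by $1-t$. The value becomes

$$(1-t)\mathcal J(F)+tm+O(t^2),$$

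which is less than $\mathcal J(F)$ for small $t>0$. This contradiction proves (ii), and shows that all occupied labels are optimal.

Under either hypothesis of (iv), two inequivalent labels cannot both be optimal. So only one slot is occupied, and $x=E_Sp_S(d)$ minimizes $G_{\ell_0}$ by Lemma 3.1. □

It remains to evaluate (4.3), which involves exponentially many labels.

**Lemma 4.3. Reading the labels:** *From $x$ one can compute in polynomial time a list of $O(P^6)$ admissible sets with the following property. If $F$ is reduced and $\Phi_F(x)=\Phi(x)<\Phi_1(x)$, the list contains all occupied labels of $F$.*

*Proof.* See Appendix A. □

We may thus restrict (4.3) to labels in this list. For fixed labels, Appendix B computes the infimum over the weights in polynomial time. For (iii), we add to the list a set attaining $\Phi_1(x)$. At a local minimizer, the list then contains an occupied label of an active frame, and this label is optimal. This proves Theorem 4.1 for $\kappa\ge6$.

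### 4.2 The case $1\le\dim\ker A\le5$

A kernel of dimension one is too small for (4.1). We compensate by also writing labels in the digits of $Ax$, at a sequence of scales.

Choose a coordinate $s=x_{i_0}$ which does not vanish on $\ker A$. The linear map $x\mapsto(y,s)=(Ax,x_{i_0})$ is onto $Y\times\mathbb R$, hence open. We will take $\Phi(x)=\Theta(y,s)$, so it suffices to study

$$\Gamma(y,s)=\tfrac12\|y-d\|^2+\Theta(y,s).$$

We first minimize $\Phi_1$ along the kernel:

$$\Psi(y):=\min_{Ax=y}\Phi_1(x)=\min_{I\text{ maximal admissible}}\Phi_1(E_Iy). \tag{4.4}$$

To justify the second equality, fix $S$ in (2.1). The hyperplanes $(Dx)_j=0$, $j\notin S$, cut $\{Ax=y\}$ into polyhedra containing no line. On each of them the sum in (2.1) is concave and nonnegative, so it is minimal at a vertex. Every vertex has the form $E_Iy$.

There are at most $P^5$ sets $I$, so $\Psi$ is continuous and computable in polynomial time. Moreover $\Psi\le\lambda P$, and $\Psi\le h_S$ by (3.1).

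**Definition of $\Theta$** For $n\ge0$, set

$$t_n=2^{-n},\qquad \varepsilon_n=\frac{t_n^2}{2L},\qquad K_n=\frac{3\lambda P\,2^{3P}}{\varepsilon_n},$$

$$c(S,T)=c(S)+2^{-P}c(T),\qquad s_n(S_1,S_2,T)=c(S_1,S_2)+t_n2^{-2P}c(T).$$

Let $v$ be a nonzero column of $A$ divided by $\chi$, so that $\|v\|\le1$. Define the union of parallel hyperplanes

$$Z^n_{S,T}=\big\{y\in Y:\ \ell(y)\in\varepsilon_n(c(S,T)+\mathbb Z)\big\},\qquad \ell(y)=\langle v,y\rangle/\|v\|^2.$$

Let $\psi^n_{S,T}$ be the function $\psi_F$ for labels $S,T$ and weights $1-t_n,t_n$. Every $y$ can be written $y^-+\alpha\varepsilon_nv$ with $y^-\in Z^n_{S,T}$ and $0\le\alpha<1$. Put

$$\hat\psi^n_{S,T}(y)=(1-\alpha)\psi^n_{S,T}(y^-)+\alpha\,\psi^n_{S,T}(y^-+\varepsilon_nv)+\varepsilon_n^2\alpha(1-\alpha).$$

This function is continuous and equals $\psi^n_{S,T}$ on $Z^n_{S,T}$. Elsewhere, the two differ by at most $L\varepsilon_n+\varepsilon_n^2\le t_n^2$. Between consecutive hyperplanes, $\frac12\|y-d\|^2+\hat\psi^n_{S,T}(y)$ is strictly concave in the direction $v$, since its second derivative in $\alpha$ is $\varepsilon_n^2(\|v\|^2-2)$.

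Let $\rho(t)=|t|/(1+|t|)$. We define $\Theta$ as the infimum of the following *pieces*, over all admissible labels, all allowed weights and all levels $n\ge1$.

- **(a)** $\Psi(y)$.
- **(b)** $\psi_F(y)+K_0|s-c(S_1,S_2)|$, where $F$ has labels $S_1,S_2$ in its first two slots and $\mu_3=0$.
- **(c)** $\psi^n_{S,T}(y)+t_n^2\big(1+\rho(s-c(S,T))\big)+K_n\operatorname{dist}\big(\ell(y),\varepsilon_n(c(S,T)+\mathbb Z)\big)$.
- **(d)** $\hat\psi^n_{S_i,T}(y)+3t_n^2+K_n|s-s_n(S_1,S_2,T)|$, for $i\in\{1,2\}$.
- **(e)** $\psi_F(y)+t_n^2(5+\mu_1\mu_2)+K_n|s-s_n(S_1,S_2,T)|$, where $F$ has labels $S_1,S_2,T$ and $\mu_3=t_n$.

Pieces (c) and (e) will provide descents from the spurious minimizers of (a) and (b). They create no new minimizer, because each type in the chain (e), (d), (c), (b) is undercut at its minimizers by the next.

**Continuity and evaluation** Let $\Theta_0$ be the minimum of the pieces (a) and (b). Move the weight $t_n$ of $T$ to the first slot and apply Lemma 3.2(c). Using $\Psi\le h_S$, $K_n\ge K_0$ and $|s_n-c(S_1,S_2)|\le t_n$, we see that every piece of level $n$ is at least

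$$\Theta_0(y,s)-t_n\big(L(1+L+\|y\|)+K_0\big). \tag{4.5}$$

The minimum over finitely many levels is continuous. By (4.5), these minima converge locally uniformly, so $\Theta$ is continuous. The infimum is also attained everywhere: where $\Theta<\Theta_0$, only finitely many levels matter.

By (4.5), polynomially many levels suffice to reach accuracy $\eta$. Since $\Theta\le\lambda P$, a piece matters only if the distance multiplying $K_n$ is at most $\varepsilon_n2^{-3P}/3$. For a given type and level, different labels correspond to positions at least $\varepsilon_n2^{-3P}$ apart. The only relevant labels are therefore found by rounding $s$ or $\ell(y)$. Appendix B evaluates the corresponding pieces and minimizes over their weights.

**Proof of (i)** Each piece other than (a) is at least some $\psi_F$. Hence $\Gamma\ge m$ by Proposition 2.2 and Lemmas 3.1 and 3.2(a). Also $\Phi\le\Phi_1$, and (i) follows.

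**Proof of (ii)–(iv)** Let $(y,s)$ be a local minimizer of $\Gamma$. It locally minimizes the sum of the data term and any active piece. We first exclude types (c), (d) and (e).

- If (c) is active, varying $s$ shows that $s=c(S,T)$. The piece (b) with the same labels and weights is then strictly smaller.
- If (d) is active, strict concavity along $v$ forces $y\in Z^n_{S_i,T}$. The piece (c) for $S_i,T$ is then at most $\psi^n_{S_i,T}(y)+2t_n^2$, which is strictly smaller.
- If (e) is active, then $s=s_n(S_1,S_2,T)$ and $y=p_F(d)$. Vary $\mu_1$ with $\mu_3$ fixed, and let $y$ follow $p_F(d)$. The resulting upper bound $H_F(d)+t_n^2(5+\mu_1\mu_2)$ on $\Gamma$ is strictly concave, so $\mu_1\mu_2=0$. Then $\psi_F=\psi^n_{S_i,T}$ for some $i$. The corresponding piece (d) is at most $\psi_F(y)+4t_n^2$, which is strictly smaller.

So the active piece is (a) or (b). Fix $T$ with $H_T(d)=m$.

Suppose that (b) is active. Then $s=c(S_1,S_2)$, $y=p_F(d)$ and $\Gamma(y,s)=H_F(d)$. Let $F_n$ have labels $S_1,S_2,T$ and weights $(1-t_n)\mu_1,(1-t_n)\mu_2,t_n$. The points $(p_{F_n}(d),s_n(S_1,S_2,T))$ tend to $(y,s)$. At these points, the piece (e) gives

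$$\Gamma\le(1-t_n)H_F(d)+t_nm+6t_n^2.$$

Local minimality forces $H_F(d)=m$.

Suppose that (a) is active. A point attaining (4.4) is then a local minimizer of $G_1$. By Lemma 2.1, its support $S$ satisfies $\Psi(y)=\lambda|S|=h_S(y)$. As $\Psi\le h_S$, we get $y=p_S(d)$ and $\Gamma(y,s)=H_S(d)$. Choose $y_n\in Z^n_{S,T}$ within $\varepsilon_n$ of $(1-t_n)p_S(d)+t_np_T(d)$. Then $y_n\to y$, and the piece (c) gives

$$\Gamma(y_n,s)\le(1-t_n)H_S(d)+t_nm+O(t_n^2).$$

Local minimality forces $H_S(d)=m$. This proves (ii).

In both cases the occupied labels are optimal. The list in (iii) consists of a set $S$ attaining $\Psi(y)$ in (4.4) and (2.1), together with the two labels whose code is nearest to $s$. Under either hypothesis of (iv), all optimal labels are equivalent. So $y=p_S(d)$ for an optimal $S$, and Lemma 3.1 gives (iv). The proof of Theorem 4.1 is complete. □

### 4.3 The case where $A$ is injective

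When $D=I$ and $A$ has orthogonal columns, CEL0 gives the convex hull of $G_{\ell_0}$ and has no spurious minimizer [17]. For general injective matrices, there is no kernel in which to move the paths, and evaluation becomes hard. The geometric step below is related to Banchoff's two-piece property [2].

**Theorem 4.4. Necessity of a kernel:** *Let $D=I$. Suppose that there are continuous penalties, computable in polynomial time, for all rational injective $A$ and rational $\lambda>0$. Suppose that they satisfy (i) for every $d\in\mathbb R^M$ and (ii) for almost every $d$. Then NP = RP.*

*Proof.* We use the Valiant–Vazirani theorem [20]: if a polynomial algorithm distinguishes Boolean formulas with exactly one satisfying assignment from unsatisfiable ones, then NP = RP.

Write a formula with NAND gates. A gate $z=\neg(p\wedge q)$ is expressed by $p+q=2(1-z)+r$, with a uniquely determined $r\in\{0,1\}$. Add the equation saying that the output is $1$. Replace the $i$th variable by $(\zeta_0+\zeta_i)/2$ and the constant $1$ by $\zeta_0$. This gives an integer system $B\zeta=0$, whose solutions in $\{\pm1\}^n$ form one pair $\pm\zeta$ per satisfying assignment.

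For $x=(x^+,x^-)\in\mathbb R^{2n}$, consider

$$G_{\ell_0}(x)=\tfrac12\|2x^++2x^--5\cdot\mathbf 1\|^2+\tfrac12\|x^+-x^-\|^2+\tfrac12\|B(x^+-x^-)\|^2+5\|x\|_0.$$

Its matrix is injective. Apart from the term in $B$, a pair $(x_i^+,x_i^-)$ with zero, one or two nonzero entries costs at least $25/2$, $15/2$ or $10$ respectively. The value $15/2$ is reached only at $(2,0)$ and $(0,2)$.

If the formula is unsatisfiable, then $m>15n/2$. As $m$ is a rational of polynomial size,

$$G_\Phi(\mathbf 1,\mathbf 1)\ge m\ge15n/2+2^{-\mathrm{poly}}.$$

If the formula has exactly one satisfying assignment, then $m=15n/2$. There are exactly two global minimizers, $u=(\mathbf 1+\zeta,\mathbf 1-\zeta)$ and $v=(\mathbf 1-\zeta,\mathbf 1+\zeta)$, with midpoint $x^0=(\mathbf 1,\mathbf 1)$. We claim that $G_\Phi(x^0)=m$. One evaluation of $\Phi$ then distinguishes the two cases.

Since $A^T$ is onto, a change of data subtracts any prescribed linear form $\langle g,\cdot\rangle$ from both functionals, up to a common constant. By (i), and since there are finitely many supports,

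$$\min(G_\Phi-\langle g,\cdot\rangle)=m-\max\{\langle g,u\rangle,\langle g,v\rangle\}+O(\|g\|^2).$$

Thus every minimizer $x$ of $G_\Phi$ satisfies $\langle g,x\rangle\le\max\{\langle g,u\rangle,\langle g,v\rangle\}$ for all $g$. It therefore lies in $[u,v]$.

Suppose that $G_\Phi(x^0)>m$, and consider the half-ball

$$C=\{x:\ \|x-x^0\|\le\|u-v\|,\ \langle x-x^0,u-v\rangle\ge0\}.$$

It contains $u$ in its interior, and its boundary meets $[u,v]$ only at $x^0$. Hence $G_\Phi>m$ on this boundary. Take $g=t(v-u)$ with $t>0$ small. The minimum of $G_\Phi-\langle g,\cdot\rangle$ over $C$ is attained only in the interior. It is at least $m-\langle g,x^0\rangle$, which exceeds the value $m-\langle g,v\rangle$ at $v$.

We have found a spurious local minimizer. The strict inequalities persist on an open set of data, contradicting (ii). □

## 5 The forward-backward algorithm

Fix a step $0<\gamma<1/\|A\|^2$ and consider the iteration studied in [1] and applied to CEL0 in [17]:

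$$x^{k+1}\in\operatorname{prox}_{\gamma\Phi}\big(x^k-\gamma A^T(Ax^k-d)\big). \tag{5.1}$$

**Theorem 5.1. Global convergence:** *Assume $\kappa\ge2$. There is a Lipschitz penalty $\Phi$, depending only on $(A,D,\lambda,\gamma)$ and computable in polynomial time, which satisfies (i) for every $d$ and has the following properties for every $d\notin\mathcal N$. The local minimizers of $G_\Phi$ are exactly the global minimizers of $G_{\ell_0}$. Every sequence (5.1), from any starting point, converges to one of them.*

*Proof.* Enlarge $\chi$ so that $\chi^2\ge1/\gamma$. Use (4.1)–(4.3) with frames restricted to $\mu_3=0$, a matrix $W$ with two columns, sets $J$ of size two, and

$$z(F)=\min(\mu_1,\mu_2)\,\big(1,\ c(S_1,S_2)\big).$$

The proofs of the Lipschitz property, coercivity, (i) and Lemma 4.2 are unchanged. Evaluation is covered by the last paragraph of Appendix A and by Appendix B.

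Let $d\notin\mathcal N$, and let $x=x_F$ be stable. If two slots were occupied, $\mathcal J$ would have a nonzero slope in $\mu_1$. Since $x_F$ is Lipschitz in the weights, this contradicts stability. So there is a single label $S$. If $H_S(d)>m$, giving a small weight to an optimal label decreases $\mathcal J$ at a linear rate, which is again impossible. By Lemma 3.1, every stable point is a global minimizer of $G_{\ell_0}$. With (i), this proves the first claim.

The definition of the proximity operator gives

$$G_\Phi(x^{k+1})\le G_\Phi(x^k)-\tfrac12\big(\gamma^{-1}-\|A\|^2\big)\|x^{k+1}-x^k\|^2.$$

Thus the sequence is bounded and its increments tend to zero. By continuity of $\Phi$, a cluster point $x$ satisfies, for all $x'$,

$$\Phi(x')+\langle A^T(Ax-d),x'-x\rangle+\tfrac1{2\gamma}\|x'-x\|^2\ge\Phi(x).$$

The data term is convex, so $x$ is stable. All cluster points therefore lie in the finite set of global minimizers of $G_{\ell_0}$. As the increments tend to zero, the sequence converges. □

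**Remark 5.2.** Theorem 5.1 assumes exact proximal steps. We have shown how to evaluate $\Phi$, and make no such claim for its proximity operator. Likewise, by Theorem 4.1(iii), finding a local minimizer of $G_\Phi$ is as hard as minimizing $G_{\ell_0}$. The difficulty now lies in finding a descent direction, since that direction encodes a better support.

## 6 Conclusions and perspectives

For underdetermined systems, the combinatorial nature of the $\ell_2-\ell_0$ problem does not force an exact relaxation to have spurious local minimizers. One direction in $\ker A$ suffices to remove them all, for all data, with a penalty computable in polynomial time. This holds for both synthesis and analysis sparsity. Without a kernel it is impossible in general, unless NP = RP. Consequently, the number of local minimizers alone cannot measure how easy an exact relaxation is to minimize.

Our penalties are not designed for numerical use, and several questions remain.

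- The constants have polynomially many digits but exponential size. Can the Lipschitz constant be made polynomial when $\kappa$ is proportional to $N$?
- For $\kappa\le5$, Theorem 4.1 identifies minimizers only through their image under $A$. Theorem 5.1 removes this limitation for $\kappa\ge2$ and almost all data. Can it be removed for $\kappa=1$?
- The penalty (4.3) grows along $\ker A$, so, unlike CEL0, it does not lie below $\lambda\|Dx\|_0$ everywhere. Can this property be restored for $\kappa\ge6$ while keeping $x=\hat x$ in (iv)?

## A Proof of Lemma 4.3 (Reading the labels)

Let $y=Ax$, $\omega=\omega(y)$ and $e=x-X_F(y)$. By (3.1), frames with one occupied slot satisfy $\Phi_F\ge\Phi_1$. Hence $k=k(F)\ge2$.

**The point $x$ is close to $X_F(y)$** Let $\varepsilon$ be the smallest positive weight. Move it to another occupied slot, obtaining a reduced frame $F'$ with $k-1$ occupied slots. Then $\|z(F)-z(F')\|\le2\varepsilon$. By (4.1) and Lemma 3.2(c),

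$$\|X_F(y)-X_{F'}(y)\|\le4\varepsilon\chi\Lambda\omega,\qquad \psi_{F'}(y)-\psi_F(y)\le2\varepsilon L\Lambda\omega.$$

Let $K=L\Lambda^{k-2}\ge L$. The product of the weights of $F'$ is zero, so $\Phi_F(x)\le\Phi_{F'}(x)$ implies

$$\Lambda K\|e\|\le2\varepsilon L\Lambda\omega+K\big(\|e\|+4\varepsilon\chi\Lambda\omega\big).$$

Therefore

$$\|e\|\le10\chi\varepsilon\omega. \tag{A.1}$$

**The two heavier labels** Renumber the slots, together with the corresponding pairs of coordinates, so that $\mu_1\ge\mu_2\ge\mu_3$. The rows of $D$ outside $I(S_1)$ are injective on $\ker A$. Hence they contain a six-element set $J$ with $D_JW$ invertible, and then $R_JE_{S_1}=0$. We obtain

$$r:=\frac{R_Jx}{\Lambda\omega}=z(F)+\mu_2g+\xi,\qquad 
g=\frac{R_JE_{S_2}y}{\Lambda\omega},\qquad 
\xi=\frac{R_J(e+\mu_3E_{S_3}y)}{\Lambda\omega}.$$

Set $\delta=11\chi^2/\Lambda\le2^{-2P-5}$. Since $\mu_3\le\varepsilon\le\mu_2$, (A.1) gives $\|g\|\le\delta$ and $\|\xi\|\le\delta\varepsilon$.

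We use the following elementary fact. If a vector of $\mathbb R^2$ is within $2\delta\tau$ of $\tau(1,c)$, with $\tau>0$ and $0\le c<1$, then the ratio of its second coordinate to its first is within $8\delta$ of $c$.

We have $\tau_1\ge\mu_2=\tau_2$ and $\|\mu_2g+\xi\|\le2\delta\mu_2$. Rounding $r_2/r_1$ and $r_4/r_3$ to the nearest multiples of $2^{-P}$ thus gives $c(S_1)$ and $c(S_2)$.

**The lightest label** Suppose that $k=3$, so that $\tau_3=\mu_3=\varepsilon$. The vector $g$ is now known. Since $r_3=\mu_2(1+g_3)+\xi_3$, the number $\hat\mu=r_3/(1+g_3)$ satisfies $|\hat\mu-\mu_2|\le2\delta\varepsilon$. The last two coordinates of $r-\hat\mu g$ are therefore within

$$2\delta^2\varepsilon+\delta\varepsilon\le2\delta\varepsilon$$

of $\varepsilon(1,c(S_3))$. Rounding their ratio gives $S_3$.

The algorithm runs these steps for each of the six numberings and each $J$ with $D_JW$ invertible. It records every admissible set found, and ends a run if it meets a zero denominator or an invalid code. All operations are rational. □

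In the setting of §5, (A.1) is unchanged and $\varepsilon=\min(\mu_1,\mu_2)$. For a set $J$ adapted to the heavier slot, $r\in\mathbb R^2$ is within $2\delta\varepsilon$ of $\varepsilon(1,c(S_1,S_2))$. Since $8\delta<2^{-2P-1}$, rounding $r_2/r_1$ to a multiple of $2^{-2P}$ gives both labels.

## B Evaluation for fixed labels

We use the following result of Renegar [14]. For a fixed number of real variables, the feasibility of a system of integer polynomial equalities and inequalities can be decided in time polynomial in the number of polynomials, their degrees and the bit size of their coefficients.

We first express $\psi_F$ with three scalar variables. One has

$$\operatorname{hub}(r)=\min_{0<\beta\le1}\Big\{\frac{\beta r^2}2+\frac{L^2(1-\beta)}{2\beta}\Big\}.$$

Let $Q_i$ be the orthogonal projector onto $U_{S_i}^\perp$, and let $Q=\sum_i\mu_i\beta_iQ_i$. Then

$$\psi_F(y)=\inf_{\beta\in(0,1)^3}\Big\{\sum_i\mu_i\Big(\lambda|S_i|+\frac{L^2(1-\beta_i)}{2\beta_i}\Big)+\frac12\big\langle y,(I-Q)^{-1}y-y\big\rangle\Big\}. \tag{B.1}$$

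Indeed, each $\beta\in(0,1]^3$ gives a concave quadratic upper bound on the function of $\nu$ maximized in (3.2). For $\beta\in(0,1)^3$, the maximum of this bound is the expression in (B.1).

Conversely, let $\nu^*$ be a maximizer in (3.2), and choose $\beta^*\in(0,1]^3$ so that the bound is tight at $\nu^*$. Both functions are differentiable, so the bound has zero gradient at $\nu^*$ and its maximum is $\psi_F(y)$. Slightly decreasing the $\beta_i^*$ lowers its quadratic part and changes its constant part arbitrarily little. This proves (B.1).

Now fix the labels, the set of occupied slots and a rational threshold. Consider the question whether some weights make the piece (4.2) smaller than this threshold. We split into at most eight cases according to whether each $\mu_i\le1/2$. We introduce one variable for the Euclidean norm in (4.2), substitute (B.1), and clear the positive denominators.

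Each case is a polynomial system in at most seven variables, of degree $O(M)$. The determinant and adjugate of $I-Q$ have coefficients of polynomial size, computable by interpolation. So the question is decided in polynomial time, and bisection gives the infimum within $\eta$.

The same procedure evaluates $\psi_F$ for fixed weights and minimizes the pieces (b) and (e) of §4.2 over their weights. □
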